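\documentclass[10pt,a4paper]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\hE}{\hat{\mathbf{E}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Maximum norm quasi-optimality of core set discretizations of LQ-type stochastic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Galerkin scheme of Banisch and Hartmann for controlled diffusions on a bounded domain with quadratic control cost. For the basis of committor functions of the target and $n$ further core sets, we prove that the maximum norm error of the value function is at most $2n/(1-\gamma)$ times the best-approximation error. The number $\gamma$ is read off from the Galerkin matrices, and we assume $\gamma<1$, the strict form of the condition under which the scheme yields a Markov decision problem. The constant has no other dependence on dimension, temperature or potential. If the committors are discounted by the running cost, the bound holds with constant $2n$ and without any condition on the size of the nonnegative cost. The factor $2n$ is best possible, and no bound in terms of $n$ and $\gamma$ holds in $L^2$, where the constant of the known estimate is infinite for committors. We also give an a priori $L^2$ error bound for the committor scheme, a conditional bound for more general partitions of unity, and an extension of the core set bounds for the value function to irreversible dynamics.
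\end{abstract}

\tableofcontents

\section{Introduction}

How accurately can the optimal cost of a controlled diffusion be computed from a jump process between a few sets? For problems that are linear-quadratic (LQ) in the control, Banisch and Hartmann \cite{BH13,BH16} reduced this to a question about a linear equation. At temperature $\eps$ the value function is $W=-\eps\log\phi$, where $\phi$ solves a linear boundary value problem $B\phi=0$. They replace $\phi$ by its Galerkin approximation $\hat\phi$ in a finite-dimensional affine space $D$, and they show that, for moderate running costs, the Galerkin equations are dual to a Markov decision problem. Their main error estimate \cite[Thm.~2]{BH13} is
\begin{equation}\label{old}
\|\phi-\hat\phi\|_\mu^2\le\Big(1+\frac{\|QBQ^\perp\|^2}{\alpha_2^2}\Big)\inf_{\psi\in D}\|\phi-\psi\|_\mu^2 .
\end{equation}
Here $\|\cdot\|_\mu$ is the $L^2$ norm of the Boltzmann measure, $Q$ is the orthogonal projection onto the test space, and $\alpha_2$ is the ellipticity constant. The basis intended for high dimensions consists of the committor functions of a few core sets, and \cite[Thm.~3]{BH13} bounds the infimum in that case.

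Two problems remain. First, committors have kinks at the boundaries of the cores, and this makes $\|QBQ^\perp\|$ infinite (Remark~\ref{rem:infinite}). So (\ref{old}) does not control the Galerkin error in its main application. Second, the quantity of interest is $W$. An estimate for it is asked for in \cite[Sec.~3.1]{BH13}, and the route suggested there costs a factor $\eps/\min\phi$, which is exponentially large in $\max W/\eps$.

Related error theories do not settle these points. Estimates for Markov state models \cite{SNS10}, and the recent bounds of Fornace and Lindsey \cite{FL25} for compressing a finite reversible chain onto the committors of selected states, control absolute errors of propagators. Reductions of metastable processes such as \cite{LMS21,Ber23} concern asymptotic regimes. Closest in form to our result is the aggregation bound of Tsitsiklis and Van Roy \cite{TV96}, extended by Li and Bertsekas \cite{LB25}. It bounds the error of a value function by its oscillation on the aggregated sets, times the effective horizon $1/(1-\alpha)$ for a discount factor $\alpha$. The present problem is undiscounted, and its horizon is the waiting time for a rare event.

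In this article we prove that, for the committors of the target and $n$ further cores, $\hat W=-\eps\log\hat\phi$ satisfies
\begin{equation}\label{new}
\|W-\hat W\|_\infty\le\frac{2n}{1-\gamma}\,\inf_{\psi\in D,\ \psi>0}\|W+\eps\log\psi\|_\infty\qquad\text{if }\gamma<1 .
\end{equation}
Here $\gamma$ is the largest ratio between an off-diagonal entry of the cost matrix, divided by $\eps$, and the same entry of the rate matrix. The Markov decision problem of \cite{BH13} requires $\gamma\le1$. Apart from $\gamma$, the constant involves only the number of cores, and no metastability is assumed. A change of the cost matrix removes $\gamma$ altogether. The factor $2n$ cannot be lowered by any method that uses only the committors and the Galerkin matrices. To our knowledge these results are new.

\paragraph{The case of two cores}
Suppose that there is one core $C_1$ besides the target, and that the running cost vanishes outside $C_1$. The single Galerkin equation then says that the value of $\hat\phi$ on $C_1$ is a weighted mean of $\phi$ over $C_1$. Hence $|W-\hat W|$ is at most the oscillation of $W$ on $C_1$, however small $\phi$ is.

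With more cores, or with costs between the cores, the weights have both signs. Our substitute for the mean value property is to write both the exact equation and the Galerkin equations as balance equations of finite Markov chains whose rates have bounded ratios. We compare their invariant measures by the Markov chain tree theorem, following the entrywise perturbation theory of O'Cinneide \cite{OC93}; see also \cite{TVW15}. The main step is to split $\phi$ in a way that produces such rates.

\paragraph{Outline}
Section~\ref{sec:balance} develops the comparison of balance equations. Section~\ref{sec:error} contains the error bounds, with Theorem~\ref{thm:main} as the main result. Section~\ref{sec:examples} gives the lower bounds and an application at low temperature. The longer proofs are in the appendices.

\subsection{Notation and standing assumptions}

\paragraph{Dynamics and cost}
Let $\cS\subset\R^d$ be bounded, open and connected, with smooth boundary. Let $V\in C^2(\bar\cS)$, $\eps>0$ and $0\le f\in C^1(\bar\cS)$. The process
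\[
dX^u_t=(u_t-\nabla V(X^u_t))\,dt+\sqrt{2\eps}\,dB_t
\]
is reflected at $\partial\cS$. The value $W(x)$ is the infimum over adapted controls of
\[
\bE_x\int_0^{\tau_A}\Big(f(X^u_t)+\frac14|u_t|^2\Big)dt,
\]
where $\tau_A$ is the hitting time of the target $A$. We write $X$ for the uncontrolled process, $\mu$ for the probability measure proportional to $e^{-V/\eps}dx$, and $g=f/\eps$.

\paragraph{Core sets}
The cores $C_0=A,C_1,\dots,C_n$, $n\ge1$, are disjoint compact convex subsets of $\cS$ with nonempty interior. (The target has index $n+1$ in \cite{BH13}.) Put
\[
C=\bigcup_iC_i,\qquad T=\cS\setminus C,\qquad \kappa=\sup_{x\in T}\bE_x\tau_C,\qquad \omega_i=\max_{C_i}W-\min_{C_i}W .
\]
We fix smooth functions $0\le\zeta_i\le1$ with $\zeta_i=\delta_{ij}$ on $C_j$.

\paragraph{Logarithmic transformation}
On $H^1=H^1(\cS)$ define
\[
\cE(v,w)=\eps\int\nabla v\cdot\nabla w\,d\mu,\qquad \cB(v,w)=\cE(v,w)+\int gvw\,d\mu .
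\]
We use the standard duality $W=-\eps\log\phi$, where $\phi(x)=\bE_x\exp(-\int_0^{\tau_A}g(X_t)\,dt)$; see \cite[Ch.~VI]{FS06} and \cite[Sec.~2]{BH13}. The function $\phi\in H^1$ is continuous on $\bar\cS$, takes values in $(0,1]$, equals $1$ on $A$, and satisfies
\begin{equation}\label{weak}
\cB(\phi,w)=0\qquad\text{for all $w\in H^1$ that vanish on $A$.}
\end{equation}

\section{Galerkin projection and balance equations}\label{sec:balance}

In this section we read the Galerkin coefficients as an invariant measure, and we show how a splitting of $\phi$ bounds their relative error.

\subsection{The discrete problem}

A \emph{basis} is a linearly independent family of bounded continuous functions $\chi_0,\dots,\chi_n\ge0$ in $H^1$, with $\chi_i=\delta_{i0}$ on $A$ and $\inf\sum_i\chi_i>0$. Let $D$ be the set of sums $\sum_ja_j\chi_j$ with $a_0=1$, and let $D_+$ be the subset where all $a_j>0$. The Galerkin solution is the unique $\hat\phi=\sum_j\hat\phi_j\chi_j\in D$ with $\cB(\hat\phi,\chi_i)=0$ for $i\ge1$. In terms of
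\begin{equation}\label{rates}
q_{ji}=-\cB(\chi_j,\chi_i)\quad(i\ne j),\qquad \lambda_j=\sum_{i=0}^n\cB(\chi_j,\chi_i),
\end{equation}
these equations read
\begin{equation}\label{balance}
\hat\phi_i\Big(\lambda_i+\sum_{j\ne i}q_{ij}\Big)=\sum_{j\ne i}\hat\phi_jq_{ji},\qquad i=1,\dots,n .
\end{equation}
We call the basis \emph{Markovian} if all numbers in (\ref{rates}) are nonnegative.

For a partition of unity we have $\lambda_j=\int g\chi_j\,d\mu$, and the matrices of \cite{BH13} are given by
\[
\pi_i=\int\chi_i\,d\mu,\qquad \pi_iK_{ij}=-\cE(\chi_j,\chi_i),\qquad \pi_iF_{ij}=\int f\chi_i\chi_j\,d\mu .
\]
Such a basis is Markovian exactly when the numbers $G_{ij}=K_{ij}-F_{ij}/\eps=q_{ji}/\pi_i$, $i\ne j$, are jump rates. The optimally controlled process of the dual Markov decision problem then has rates $G_{ij}\hat\phi_j/\hat\phi_i$.

Accordingly, for any Markovian basis with $\hat\phi\in D_+$, the \emph{controlled chain} jumps from $i\ne0$ to $j\ne i$ with probability proportional to $\hat\phi_jq_{ji}$, and stops at $0$. Let $R\subset\{1,\dots,n\}$ be the set of states that it visits before it stops. We write $\hE_k$ for the expectation when it starts at $k$. For $x\in\cS$, we write $\hE_x$ when it starts at $k$ with probability $\hat\phi_k\chi_k(x)/\hat\phi(x)$.

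\subsection{Comparison of invariant measures}

The first lemma is a localized form of the bound in \cite{OC93}.

\begin{lemma}\label{lem:tree}
Let $r$ and $r'$ be irreducible jump rates on $\{0,\dots,n\}$ with $m_ir_{ij}\le r'_{ij}\le M_ir_{ij}$ for $i\ne j$, where $0<m_i\le M_i$. Let $\nu,\nu'$ be their invariant measures, normalized by $\nu_0=\nu_0'=1$. Start the time reversal of the $r$-chain at $k\ne0$, and let $R$ be the set of states visited before $0$. Then
\[
\frac{m_0}{m_k}\,\bE\prod_{i\in R}\frac{m_i}{M_i}\;\le\;\frac{\nu'_k}{\nu_k}\;\le\;\frac{M_0}{M_k}\,\bE\prod_{i\in R}\frac{M_i}{m_i}.
\]
\end{lemma}

\begin{proof}
A spanning tree $t$ directed towards a root $k$ has one edge $i\to t(i)$ for each $i\ne k$. Its weight is $\prod_{i\ne k}r_{i,t(i)}$. We use two classical facts \cite{AT89,Bro89,Ald90}; see \cite{FM21} for a discussion of the irreversible case.
\begin{enumerate}
\item[(a)] The number $\nu_k$ is proportional to the total weight of the trees with root $k$.
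\item[(b)] Run the reversed chain from $k$, and let $t(i)$ be the state from which $i\ne k$ is first entered. The law of this tree is proportional to its weight.
\end{enumerate}
Since our rates need not have symmetric support, we recall why (b) holds. We may replace $r$ by its jump probabilities $p$. Let a tree evolve by moving its root from $i$ to $j$ with probability $p_{ij}$, adding the edge $i\to j$, and deleting the edge out of $j$. The predecessors of a tree with root $j$ are indexed by the deleted edge $j\to l$, and each contributes $p_{jl}$ times the weight of that tree. So the weights are invariant. In a two-sided stationary version, the root performs the stationary $p$-chain, and the tree consists of its last exit edges. Conditioning on the root and reversing time gives (b).

Now run the reversed chain from $k$ forever. Let $t$ be its first entrance tree, and let $t'$ be the first entrance tree of the path that starts at its first visit to $0$. By the strong Markov property, $t'$ is independent of $R$. Moreover $t(i)=t'(i)$ for $i\notin R\cup\{0\}$. Let $\Theta(t)$ be the product of $r'_{ij}/r_{ij}$ over the edges of $t$. By (a) and (b),
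\[
\frac{\nu'_k}{\nu_k}=\frac{\bE\,\Theta(t)}{\bE\,\Theta(t')} .
\]
Cancelling the edges out of the states not in $R\cup\{0\}$ gives
\[
\frac{m_0\prod_{i\in R\setminus\{k\}}m_i}{\prod_{i\in R}M_i}\le\frac{\Theta(t)}{\Theta(t')}\le\frac{M_0\prod_{i\in R\setminus\{k\}}M_i}{\prod_{i\in R}m_i}.
\]
Multiply by $\Theta(t')$, take expectations, and use the independence.
\end{proof}

\begin{lemma}\label{lem:split}
Let the basis be Markovian, and let $\phi=\sum_{j=0}^n\phi_j$ with $\phi_j\in H^1$. Put $q'_{ji}=-\cB(\phi_j,\chi_i)$ and $\lambda'_j=\sum_i\cB(\phi_j,\chi_i)$. Suppose that, for some $0<m_j\le M_j$,
\begin{equation}\label{compare}
m_jq_{ji}\le q'_{ji}\le M_jq_{ji}\quad(i\ne j),\qquad m_j\lambda_j\le\lambda_j'\le M_j\lambda_j\quad(j\ge1).
\end{equation}
Then $\hat\phi\in D_+$, the controlled chain reaches $0$ almost surely, and for every $k$
\begin{equation}\label{coeff}
m_k\ge m_0\,\hat\phi_k\,\hE_k\prod_{i\in R}\frac{m_i}{M_i},\qquad M_k\le M_0\,\hat\phi_k\,\hE_k\prod_{i\in R}\frac{M_i}{m_i}.
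\end{equation}
\end{lemma}

\begin{proof}
For $i\ne j$ let $r_{ij}=q_{ij}+\lambda_i\delta_{j0}$ and $r'_{ij}=q'_{ij}+\lambda'_i\delta_{j0}$. By (\ref{balance}), the vector $(\hat\phi_i)$ satisfies the balance equations of $r$ at $1,\dots,n$. It satisfies the one at $0$ as well, because the balance equations sum to zero. In the same way, the equations $\sum_j\cB(\phi_j,\chi_i)=0$ for $i\ge1$, which follow from (\ref{weak}), say that $(1,\dots,1)$ is invariant for $r'$.

Since $r'$ has a positive invariant measure, all its communicating classes are closed. The rates $r$ have the same classes. If a class $I$ did not contain $0$, then $\chi_I=\sum_{j\in I}\chi_j$ would satisfy
\begin{equation}\label{closed}
\cB(\chi_I,\chi_I)=\sum_{j\in I}\Big(\lambda_j+\sum_{i\notin I}q_{ji}\Big)=0 .
\end{equation}
So $\chi_I$ would be constant, hence zero, contradicting linear independence. Thus $r$ is irreducible and all $\hat\phi_k$ are positive. Until it hits $0$, the time reversal of $r$ jumps as the controlled chain does. Lemma~\ref{lem:tree} with $\nu_k'/\nu_k=1/\hat\phi_k$ gives (\ref{coeff}) for $k\ge1$. The case $k=0$ is trivial.
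\end{proof}

\section{Discretization error: value function point of view}\label{sec:error}

We now apply Lemma~\ref{lem:split} to three kinds of bases. The best-approximation errors for the control problem and for the linear problem are
\[
\delta_W=\inf_{\psi\in D_+}\|W+\eps\log\psi\|_\infty,\qquad \delta_\phi=\inf_{\psi\in D}\|\phi-\psi\|_\infty .
\]

\subsection{General partitions of unity}

For a general Markovian partition of unity, the error is governed by the amount of cancellation in the integrals $q_{ji}$.

\begin{theorem}\label{thm:general}
Let the basis be a Markovian partition of unity. Suppose that $\Gamma\ge1$ satisfies
\[
|\cB(\theta\chi_j,\chi_i)|\le\Gamma q_{ji}\|\theta\|_\infty\qquad\text{for all $i\ne j$ and all bounded $\theta\in H^1$,}
\]
and that $\Gamma\tanh(\delta_W/\eps)<1$. Then $\hat\phi\in D_+$ and
\[
\|W-\hat W\|_\infty\le2(n+1)\,\eps\artanh\big(\Gamma\tanh(\delta_W/\eps)\big).
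\]
\end{theorem}

\begin{proof}
Take $\psi=\sum_ja_j\chi_j\in D_+$ such that $t=\|\log(\phi/\psi)\|_\infty$ satisfies $\Gamma\tanh t<1$. Put $\theta=\phi/\psi$ and $\phi_j=a_j\theta\chi_j$. We have $|\theta-\cosh t|\le\sinh t$ and $\lambda'_j=\int g\phi_j\,d\mu$. Hence (\ref{compare}) and $m_j\chi_j\le\phi_j\le M_j\chi_j$ hold with
\[
m_j=a_j(\cosh t-\Gamma\sinh t),\qquad M_j=a_j(\cosh t+\Gamma\sinh t).
\]
All ratios $M_j/m_j$ equal $\rho=\exp(2\artanh(\Gamma\tanh t))$, and $m_0\le1\le M_0$. So (\ref{coeff}) gives $\rho^{-n-1}\hat\phi\le\phi\le\rho^{n+1}\hat\phi$. Let $t$ tend to $\delta_W/\eps$.
\end{proof}

For small $\Gamma\delta_W/\eps$ the bound is $2(n+1)\Gamma\delta_W$ to leading order, and no ellipticity constant appears. For core set bases, a better splitting removes the smallness assumption.

\subsection{Committor functions}

For $w\in H^1$, let $\cH_fw\in H^1$ be the function that equals $w$ on $C$ and satisfies $\cB(\cH_fw,v)=0$ for all $v\in H^1$ vanishing on $C$. It exists and is unique by the Lax--Milgram lemma, and it depends only on $w|_C$. Define $\cH w$ in the same way with $\cE$ in place of $\cB$. For continuous $w$, the Feynman--Kac formula reads
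\[
\cH_fw(x)=\bE_x\Big[e^{-\int_0^{\tau_C}g(X_t)\,dt}\,w(X_{\tau_C})\Big].
\]
Note that $\cH_f\phi=\phi$. From now on,
\[
\chi_i(x)=\cH\zeta_i(x)=\bP_x(X_{\tau_C}\in C_i)
\]
are the committors, and $c_{ji}=-\cE(\chi_j,\chi_i)$ for $i\ne j$. We need the following forms of the maximum principle.

\begin{lemma}\label{lem:sign}
Let $w\in H^1$ be nonnegative on $C$.
\begin{enumerate}
\item[(i)] We have $0\le\cH_fw\le\cH w$.
\item[(ii)] If $w=0$ on $C_i$, and $v\in H^1$ equals $\zeta_i$ on $C$, then $\cB(\cH_fw,v)\le0$.
\item[(iii)] The functional $\cE(\cdot,\chi_i)$ depends only on values on $C$. If $w=0$ on $C_i$, then $\cE(w,\chi_i)\le0$. In particular $c_{ji}\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=\cH_fw$. Its negative part $h^-$ vanishes on $C$, so $0=\cB(h,h^-)=-\cB(h^-,h^-)$ and $h\ge0$. The function $y=\cH w-h$ vanishes on $C$ and satisfies
\[
-\cE(y^-,y^-)=\cE(y,y^-)=\int ghy^-\,d\mu\ge0 .
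\]
So $y\ge0$, which proves (i).

For (ii), let $t>0$ and $v_t=(\zeta_i-th)^+$. Then $0\le v_t\le1$ and $v_t=v$ on $C$. Therefore
\[
t\,\cB(h,v)=t\,\cB(h,v_t)=\cB(\zeta_i,v_t)-\cB(v_t,v_t)\le c\,(1+\|\nabla v_t\|_\mu)-\eps\|\nabla v_t\|_\mu^2,
\]
with $c$ independent of $t$. The right side is bounded above, and $t\to\infty$ gives (ii).

Finally, $\cE(v,\chi_i)=0$ if $v$ vanishes on $C$. So $\cE(w,\chi_i)=\cE(\cH w,\chi_i)$, and (iii) follows from (ii) with $f=0$.
\end{proof}

Let $\gamma\ge0$ be the smallest number with
\begin{equation}\label{gamma}
\int g\chi_j\chi_i\,d\mu\le\gamma\,c_{ji},\quad\text{that is,}\quad F_{ij}\le\gamma\,\eps K_{ij},\qquad\text{for all }i\ne j .
\end{equation}
Then $q_{ji}\ge(1-\gamma)c_{ji}$, and the committor basis is Markovian if and only if $\gamma\le1$.

\begin{theorem}\label{thm:main}
For the committor basis, suppose that $\gamma<1$. Then $\hat\phi\in D_+$ and
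\begin{equation}\label{main}
\|W-\hat W\|_\infty\le\frac{2n}{1-\gamma}\,\delta_W .
\end{equation}
More precisely, with $N=\max(|R|,1)$ we have, for all $x\in\cS$,
\begin{equation}\label{local}
|W(x)-\hat W(x)|\le\eps\log\hE_x\Big[\Big(1+\frac{e^{2\delta_W/\eps}-1}{1-\gamma}\Big)^{N}\Big].
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In (\ref{local}) a core counts once if the controlled chain visits it, however often the chain returns. The assumption $\gamma<1$ cannot be dropped: for $n=1$ and $\gamma\ge1$ we get $\hat\phi_1=q_{01}/\cB(\chi_1,\chi_1)\le0$, and $\hat W$ is undefined.

\paragraph{Error of the linear problem}
Following \cite{BH13}, let $P^\perp\phi$ be zero on $T$, and on each core let it be $\phi$ minus its $\mu$-mean over that core. Let $s\in[0,1]$ be the smallest number with $\int_Tf\chi_j\,d\mu\le s\int f\chi_j\,d\mu$ for all $j\ge1$. It measures the share of the cost that is incurred between the cores.

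\begin{theorem}\label{thm:linear}
For the committor basis with $\gamma<1$,
\begin{align*}
\|\phi-\hat\phi\|_\infty&\le\frac{2n}{1-\gamma}\,\delta_\phi,\\
\|\phi-\hat\phi\|_\mu&\le\frac{2n}{1-\gamma}\,\|P^\perp\phi\|_\infty+\big(s+\mu(T)^{1/2}\big)\frac{\kappa\|f\|_\infty}{\eps}.
\end{align*}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

The second estimate is of the same type as \cite[Thm.~3]{BH13}, but it bounds the error of the computed solution instead of the best-approximation error.

\begin{remark}\label{rem:infinite}
This step cannot be made with (\ref{old}). If $\|QBQ^\perp\|$ were finite, then $\cB(\cdot,\chi_1)$, and hence $\cE(\cdot,\chi_1)$, would be bounded with respect to $\|\cdot\|_\mu$. Let $v_t=(1-t\dist(\cdot,\partial C_1))^+$, so that $\|v_t\|_\mu\to0$ as $t\to\infty$. Since $\nabla\chi_1=0$ on $C_1$, we may change $v_t$ to $1$ on $C_1$ without changing $\cE(v_t,\chi_1)$. Lemma~\ref{lem:sign}(iii) then gives $\cE(v_t,\chi_1)=\cE(\chi_1,\chi_1)>0$ for all large $t$. So $\|QBQ^\perp\|=\infty$ for every committor basis.
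\end{remark}

\paragraph{Best approximation of the value function}
The next lemma estimates the two quantities in (\ref{main}).

\begin{lemma}\label{lem:best}
Let $z=\kappa\|f\|_\infty/\eps$ and $\hat M_{ij}=\int\chi_i\chi_j\,d\mu$. For the committor basis,
\[
\frac12\max_i\omega_i\le\delta_W\le\frac12\max_i\omega_i+2z\big(\eps+\max_CW\big),\qquad
\gamma\le2ez\max_{i\ne j,\ \hat M_{ij}>0}\log\frac2{\hat M_{ij}} .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:best}.
\end{proof}

\subsection{Discounted committor functions}

The restriction on $f$ disappears if we use the basis
\[
\xi_i(x)=\cH_f\zeta_i(x)=\bE_x\Big[e^{-\int_0^{\tau_C}g(X_t)\,dt};\ X_{\tau_C}\in C_i\Big].
\]
Basis functions that solve the equation locally are familiar from multiscale finite elements \cite{HW97} and from the composition of optimal control laws \cite{Tod09}. Since $\xi_i=\chi_i$ on $C$, the numbers (\ref{rates}) for this basis are
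\begin{equation}\label{discounted}
q_{ji}=-\cB(\xi_j,\chi_i)=c_{ji}-\int g\,\xi_j\chi_i\,d\mu,\qquad \lambda_j=\cB(\xi_j,1)=\int g\,\xi_j\,d\mu .
\end{equation}
So the rate matrix $K$ is unchanged, and $F_{ij}$ becomes $\pi_i^{-1}\int f\chi_i\xi_j\,d\mu$. In the sampling formula for $F$ in \cite[App.~E]{BH13}, one inserts the factor $e^{-\int g}$ accumulated up to the next visit to $C$.

\begin{theorem}\label{thm:discounted}
For every running cost $f\ge0$, the basis $(\xi_i)$ is Markovian, $\hat\phi\in D_+$, and $\delta_W=\frac12\max_i\omega_i$. With $\Omega=\sum_{i\in R}\omega_i$ we have, for all $x\in\cS$,
\begin{equation}\label{disc1}
-\eps\log\hE_x\,e^{\Omega/\eps}\le W(x)-\hat W(x)\le\hE_x\,\Omega .
\end{equation}
In particular,
\begin{equation}\label{disc2}
\|W-\hat W\|_\infty\le\sum_{i=1}^n\omega_i\le2n\,\delta_W .
\end{equation}
Moreover $\|\phi-\hat\phi\|_\infty\le2n\,\delta_\phi\le2n\|P^\perp\phi\|_\infty$.
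\end{theorem}

\begin{proof}
We have $\sum_i\xi_i=\cH_f1\ge\phi$, so the $\xi_i$ form a basis. It is Markovian by Lemma~\ref{lem:sign}(ii) and (\ref{discounted}). Let
\[
\phi_j=\cH_f(\phi\zeta_j),\qquad m_j=\min_{C_j}\phi,\qquad M_j=\max_{C_j}\phi .
\]
Then $\sum_j\phi_j=\phi$, $m_0=M_0=1$ and $M_j/m_j=e^{\omega_j/\eps}$. Apply Lemma~\ref{lem:sign} to $(\phi-m_j)\zeta_j$ and $(M_j-\phi)\zeta_j$. Part (i) gives $m_j\xi_j\le\phi_j\le M_j\xi_j$, and part (ii) gives the first half of (\ref{compare}). The second half follows from $\lambda_j'=\cB(\phi_j,1)=\int g\phi_j\,d\mu$. Multiplying (\ref{coeff}) by $\xi_k(x)$ and summing, we obtain
\[
\hE_x\,e^{-\Omega/\eps}\le\phi(x)/\hat\phi(x)\le\hE_x\,e^{\Omega/\eps}.
\]
Jensen's inequality gives (\ref{disc1}).

Elements of $D$ are constant on each core, so $\delta_W\ge\frac12\max_i\omega_i$. Equality is attained by $\sum_j(m_jM_j)^{1/2}\xi_j$. This proves (\ref{disc2}). The last assertion is proved in Appendix~\ref{app:linear}.
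\end{proof}

\paragraph{Irreversible dynamics}
Add to the drift a field $b\in C^1(\bar\cS;\R^d)$ that is tangent to $\partial\cS$ and satisfies $\nabla\cdot(be^{-V/\eps})=0$, so that $\mu$ remains invariant. The form $\cE$ becomes
\[
\cE(v,w)=\int\big(\eps\nabla v\cdot\nabla w-w\,b\cdot\nabla v\big)\,d\mu .
\]
Let $\chi_i^*$ be the committors for the field $-b$. We use them as test functions, that is, in the second argument of $\cB$ and $\cE$, and in place of $\chi_i$ in (\ref{gamma}).

\begin{corollary}
For this Petrov--Galerkin scheme, Theorem~\ref{thm:main} holds for the committor basis with $\gamma<1$, and (\ref{disc1})--(\ref{disc2}) hold for the discounted basis.
\end{corollary}

\begin{proof}
We still have $\cE(v,v)=\eps\|\nabla v\|_\mu^2$ and $\cE(v,1)=\cE(1,v)=\cE(v^\pm,v^\mp)=0$. The $\chi_i^*$ form a nonnegative partition of unity, and $\cE(v,\chi_i^*)=0$ if $v$ vanishes on $C$. So Lemma~\ref{lem:sign} holds with the same proof, with $\chi_i^*$ in part (iii). For the discounted basis, testing with $\chi_i^*$ is the same as testing with $\xi_i$, and nothing changes. For committors only (\ref{closed}) needs a substitute. A closed class $I$ has $c_{ji}\le q_{ji}/(1-\gamma)=0$ for $j\in I$ and $i\notin I$. Hence
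\[
\cE(\chi_I,\chi_I)=\cE(\chi_I,\chi_I^*)=\sum_{j\in I,\,i\notin I}c_{ji}=0,
\]
which gives the same contradiction. Irreducibility also shows that the discrete equations have a unique solution. The rest of the proof of Lemma~\ref{lem:split}, and Appendix~\ref{app:main}, do not use symmetry.
\end{proof}

\section{Examples}\label{sec:examples}

We return to reversible dynamics. The first example shows that the factor $2n$ is optimal and that the change of norm is necessary. The second gives conditions on $V$, $f$ and the cores under which the error is small.

\subsection{A row of cores on the line}

Call two problems \emph{indistinguishable} if they have the same domain, temperature, cores, running cost and committors, and the same $\pi$, $K$ and $F$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] For every $n\ge1$ and $0\le p<2n$ there are two indistinguishable one-dimensional problems, with $\gamma=0$ and $\xi_i=\chi_i$, such that no function $w$ satisfies $\|W-w\|_\infty\le p\,\delta_W$ for both. The same holds with $\phi,\delta_\phi$ in place of $W,\delta_W$.
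\item[(ii)] For $n=1$ and every $0\le p<\infty$ there are two such problems for which no function $w$ satisfies $\|\phi-w\|_\mu\le p\inf_{\psi\in D}\|\phi-\psi\|_\mu$ for both.
\end{enumerate}
In each case the Galerkin solution, being the same for both problems, violates the bound for one of them.
\end{theorem}

\begin{proof}
Take $\eps=1$, $0<\ell<1/4$, $\cS=(-2,n+1)$, $C_0=[-1,0]$ and $C_i=[i-1+\ell,i]$. Let $I_i=(i-1+\ell,i-1+2\ell)\subset C_i$ for $i\ge1$. For $\beta\ge0$ choose a smooth $h_\beta>0$ that equals $1$ outside the $I_i$ and satisfies
\[
\int_{I_i}h_\beta\,dx=\ell,\qquad\int_{I_i}h_\beta^{-1}\,dx=\ell+\beta .
\]
For instance, take $1+tv$ on $I_i$, where $v\in C_c^\infty(I_i)$ has mean zero and minimum $-1$, and adjust $t\in[0,1)$. Let $V=-\log h_\beta$, so that $d\mu=h_\beta\,dx/(n+3)$. Let $f=\sigma f_0$, where $f_0\ge0$ is smooth, has integral one, and is supported in $(n-\frac12,n)$.

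The committors are piecewise affine. They, and $\pi,K,F$, do not depend on $\beta$. Since $f$ is supported in $C_n$, we have $\gamma=0$ and $\cH_f=\cH$.

For $x\le0$ we have $\phi=1$. On $(0,n+1)$ the equation is $(h_\beta\phi')'=\sigma f_0\phi$, with $\phi'(n+1)=0$. As $\sigma\to0$ with $\beta,\ell$ fixed, it follows that $\phi=1-\sigma w_\beta+O(\sigma^2)$ and $W=\sigma w_\beta+O(\sigma^2)$ uniformly, where
\[
w_\beta(x)=\int_0^{\max(x,0)}\frac1{h_\beta(y)}\int_y^{n+1}f_0(y')\,dy'\,dy .
\]
We compare the problems with parameters $0$ and $\beta$. On $(n,n+1)$ we have $w_\beta-w_0=n\beta$.

(i) The oscillation of $w_\beta$ on each core is at most $1+\beta$. As $\phi=\cH\phi$, both $\delta_W$ and $\delta_\phi$ are at most $\sigma(1+\beta)/2+O(\sigma^2)$. A common $w$ would give
\[
n\beta\le p\,(2+\beta)/2+O(\sigma).
\]
This fails if we first take $\beta$ large and then $\sigma$ small.

(ii) For $n=1$ we have $0\le w_0\le1$ and $|w_\beta-\beta\chi_1|\le1+\beta\mathbf 1_{(0,2\ell)}$. With $\psi=1-\sigma\beta\chi_1$, the best $L^2$ error is therefore at most $\sigma(1+\beta\sqrt\ell)+O(\sigma^2)$. On $(1,2)$ both measures equal $dx/4$. A common $w$ would give
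\[
\beta/2\le p\,(2+\beta\sqrt\ell)+O(\sigma).
\]
This fails for $\beta$ large, $\ell=\beta^{-2}$ and $\sigma$ small.
\end{proof}

\subsection{Potential wells at low temperature}

Fix $\cS$, $V$ and the cores, and let $\eps\to0$. The running cost may depend on $\eps$.

\begin{theorem}\label{thm:cold}
\begin{enumerate}
\item[(i)] Suppose that $\|f\|_\infty\le\bar f$. There is $\Lambda=\Lambda(d,\|\nabla V\|_\infty,\bar f)$ such that, for the discounted basis and all sufficiently small $\eps$,
\[
\|W-\hat W\|_\infty\le\Lambda\sum_{i=1}^n\diam C_i .
\]
\item[(ii)] Suppose that $\|f\|_\infty\le e^{-a/\eps}$ with $a>0$. Suppose also that there are open sets $U_i\supset C_i$, $i\ge1$, with $\bar U_i\subset\cS\setminus A$ and
\[
\eta:=\frac12\min_{i\ge1}\Big\{\min\Big(a+\inf_{U_i}V,\ \min_{\partial U_i}V\Big)-\max_{C_i}V\Big\}>0 .
\]
Then, for the discounted basis,
\[
\limsup_{\eps\to0}\,\eps\log\|W-\hat W\|_\infty\le-\eta .
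\]
If in addition $\limsup_{\eps\to0}\eps\log\kappa\le a/2$, then $\gamma\to0$, and the same bound holds for the committor basis.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cold}.
\end{proof}

For any $a>0$, the condition $\eta>0$ holds if $C_1,\dots,C_n$ are sufficiently small balls around strict local minima of $V$ in $\cS\setminus A$. The Galerkin solution then has an exponentially small relative error everywhere, including the regions where $\phi$ itself is exponentially small.

\section{Conclusions}

For $\gamma<1$, the committor scheme of \cite{BH13} computes the value function, in the maximum norm, within a factor $2n/(1-\gamma)$ of the best accuracy that its basis allows. With discounted committors the factor is $2n$ for every nonnegative running cost, and the error is at most the sum of the oscillations of $W$ on the cores. The factor $2n$ is optimal, and no bound in terms of $n$ and $\gamma$ exists in $L^2$.

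We do not claim that the dependence on $\gamma$, or the exponent in Theorem~\ref{thm:cold}, is optimal. Our method needs a Markovian basis, so it does not cover all subspaces admitted in (\ref{old}). We have also assumed exact Galerkin matrices, and we have not estimated the cost of applying the feedback $-2\nabla\hat W$ to the diffusion.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $\psi=\sum_ja_j\chi_j\in D_+$. Let $M=\sup\phi/\psi$ and choose $0<m<\inf\phi/\psi$. Since $\phi=\psi$ on $A$, we have $m<1\le M$. Put
\[
\rho=1+\frac{M/m-1}{1-\gamma},\qquad\text{so that}\qquad \rho m=m+\frac{M-m}{1-\gamma}=M+\frac{\gamma(M-m)}{1-\gamma}.
\]

\paragraph{The splitting}
Let $h_j=\cH_f\big((\phi-ma_j)\zeta_j\big)$. On $C_j$ we have $\psi=a_j$, so Lemma~\ref{lem:sign}(i) gives
\[
0\le h_j\le(M-m)a_j\chi_j,\qquad h_0\le(1-m)\chi_0 .
\]
The same lemma gives $\cH_f\psi\le\cH\psi=\psi$. Hence
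\[
h:=\sum_jh_j=\cH_f(\phi-m\psi)=\phi-m\cH_f\psi\ge\phi-m\psi .
\]
The right side is bounded away from zero. Therefore $\theta=(\phi-m\psi)/h$ belongs to $H^1$, takes values in $(0,1]$, and equals $1$ on $C$. Define
\[
\phi_j=ma_j\chi_j+\theta h_j\in H^1 .
\]
Then $\sum_j\phi_j=\phi$, and
\begin{equation}\label{sandwich}
ma_j\chi_j\le\phi_j\le Ma_j\chi_j .
\end{equation}

\paragraph{Rates out of a state $j\ge1$}
Let $i\ne j$. Since $\theta h_j=h_j$ on $C$, Lemma~\ref{lem:sign}(iii) gives
\[
q'_{ji}-ma_jq_{ji}=-\cE(h_j,\chi_i)-\int g\,\theta h_j\chi_i\,d\mu .
\]
As $\theta\le1$, this is at least $-\cB(h_j,\chi_i)$, which is nonnegative by Lemma~\ref{lem:sign}(ii). As $\theta\ge0$, it is at most
\[
-\cE(h_j,\chi_i)\le(M-m)a_jc_{ji}\le\frac{M-m}{1-\gamma}\,a_jq_{ji}.
\]
Here the first inequality is Lemma~\ref{lem:sign}(iii) for the function $(M-m)a_j\chi_j-h_j$. Moreover, by (\ref{sandwich}), $\lambda_j'=\int g\phi_j\,d\mu$ lies between $ma_j\lambda_j$ and $Ma_j\lambda_j$. Thus (\ref{compare}) holds for $j\ge1$ with
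\[
m_j=ma_j,\qquad M_j=\rho\,ma_j .
\]

\paragraph{Rates out of the target}
We have $\phi_0=\chi_0$ on $C$, and $m\chi_0\le\phi_0\le\chi_0$. By (\ref{gamma}),
\[
0\le q'_{0i}-q_{0i}=\int g(\chi_0-\phi_0)\chi_i\,d\mu\le(1-m)\gamma c_{0i}\le\frac{\gamma(1-m)}{1-\gamma}\,q_{0i}.
\]
So we may take $m_0=1$ and $M_0=1+\gamma(1-m)/(1-\gamma)$. Since $M\ge1$, we have $M(1-m)\le M-m$, and hence $MM_0\le\rho m$.

\paragraph{Conclusion}
Lemma~\ref{lem:split} shows that $\hat\phi\in D_+$. For $k\ge1$ we have $N=|R|$, and (\ref{coeff}) together with $MM_0\le\rho m$ gives
\[
ma_k\ge\hat\phi_k\,\hE_k\,\rho^{-N},\qquad Ma_k\le\hat\phi_k\,\hE_k\,\rho^N .
\]
These inequalities hold for $k=0$ too, because then $N=1$ and $\rho^{-1}\le m\le M\le\rho$. Multiply them by $\chi_k(x)$, sum over $k$, and use (\ref{sandwich}). This yields
\[
\hE_x\,\rho^{-N}\le\phi(x)/\hat\phi(x)\le\hE_x\,\rho^N .
\]
By Jensen's inequality the left side is at least $1/\hE_x\rho^N$. So $|W(x)-\hat W(x)|\le\eps\log\hE_x\rho^N$. The infimum of $M/m$ over all choices of $\psi$ and $m$ is at most $e^{2\delta_W/\eps}$, which proves (\ref{local}). Finally, (\ref{main}) follows from $N\le n$ and Bernoulli's inequality
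\[
1+\frac{t-1}{1-\gamma}\le t^{1/(1-\gamma)},\qquad t\ge1. \tag*{$\Box$}
\]

\section{Error bounds for the linear problem}\label{app:linear}

We prove Theorem~\ref{thm:linear} and the last assertion of Theorem~\ref{thm:discounted}. The first step is the same for both bases. Fix $k\ge1$. Let $y$ be the linear combination of basis functions whose coefficients satisfy $y_0=0$ and
\[
\lambda_jy_j+\sum_{i\ne j}q_{ji}(y_j-y_i)=\delta_{jk},\qquad j=1,\dots,n .
\]
The matrix of this system is the Galerkin matrix. It is symmetric positive definite with nonpositive off-diagonal entries, so all $y_j\ge0$.

Send a current $q_{ji}(y_j-y_i)$ from $j$ to $i$, and a current $\lambda_jy_j$ from $j$ to an additional sink. This is a unit flow from $k$ to $0$ and the sink. It has no directed cycles, since $y_j$ decreases strictly along it. So it is a convex combination of simple paths. The inflow and the outflow at each state are therefore at most one, and $k$ has no inflow. Hence
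\begin{equation}\label{flow}
\sum_{j=1}^n\Big(\lambda_jy_j+\sum_{i\ne j}q_{ji}|y_j-y_i|\Big)\le2n-1,\qquad\sum_{j=1}^n\lambda_jy_j\le1 .
\end{equation}
Let $\psi\in D$ have coefficients $a_j$, and put $v=\phi-\psi$. Then $v=0$ on $A$. Since $\cB(\hat\phi,y)=\cB(\phi,y)=0$,
\[
\hat\phi_k-a_k=\cB(\hat\phi-\psi,y)=\cB(v,y).
\]

\paragraph{Committors}
Suppose that $|v|\le\alpha+\beta\mathbf 1_T$ with $\alpha,\beta\ge0$. Lemma~\ref{lem:sign}(iii), applied to $(\alpha\pm v)\zeta_j$, gives $|\cE(v\zeta_j,\chi_i)|\le\alpha c_{ji}$ for $i\ne j$. We have $v=\sum_{j\ge1}v\zeta_j$ on $C$, and $\sum_i\chi_i=1$. Therefore
\[
|\cE(v,y)|=\Big|\sum_{j\ge1}\sum_{i\ne j}(y_i-y_j)\,\cE(v\zeta_j,\chi_i)\Big|\le\frac{\alpha}{1-\gamma}\sum_{j\ge1}\sum_{i\ne j}q_{ji}|y_j-y_i| .
\]
Also $|\int gvy\,d\mu|\le(\alpha+s\beta)\sum_{j\ge1}\lambda_jy_j$. By (\ref{flow}), $|\hat\phi_k-a_k|\le(2n-1)\alpha/(1-\gamma)+s\beta$ for every $k$. Consequently
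\[
|\phi-\hat\phi|\le\frac{2n}{1-\gamma}\,\alpha+(s+\mathbf 1_T)\beta .
\]
The choice $\beta=0$ gives the first bound in Theorem~\ref{thm:linear}.

For the second, let $a_j$ be the $\mu$-mean of $\phi$ on $C_j$. Then $|\cH\phi-\psi|\le\|P^\perp\phi\|_\infty$, and
\[
0\le\cH\phi(x)-\phi(x)\le\bE_x\int_0^{\tau_C}g(X_t)\,dt\le\frac{\kappa\|f\|_\infty}{\eps}\,\mathbf 1_T(x).
\]
So we may take $\alpha=\|P^\perp\phi\|_\infty$ and $\beta=\kappa\|f\|_\infty/\eps$.

\paragraph{Discounted committors}
Let $\alpha=\|v\|_\infty$. Now $v=\sum_{j\ge1}v_j$ with $v_j=\cH_f(v\zeta_j)$. Lemma~\ref{lem:sign} gives $|v_j|\le\alpha\xi_j$, and $|\cB(v_j,\xi_i)|\le\alpha q_{ji}$ for $i\ne j$. Since
\[
\cB(v_j,y)=y_j\int gv_j\,d\mu+\sum_{i\ne j}(y_i-y_j)\,\cB(v_j,\xi_i),
\]
(\ref{flow}) gives $|\hat\phi_k-a_k|\le(2n-1)\alpha$. As $\sum_k\xi_k\le1$, we obtain $\|\phi-\hat\phi\|_\infty\le2n\alpha$. Taking the core means as coefficients shows that $\delta_\phi\le\|P^\perp\phi\|_\infty$. \hfill$\Box$

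\section{Best approximation of the value function}\label{app:best}

We prove Lemma~\ref{lem:best}. Kac's moment formula gives $\bE_x\tau_C^l\le l!\,\kappa^l$, and hence Khasminskii's bound $\bE_xe^{\tau_C/(2\kappa)}\le2$. Let $w\in H^1$ be continuous with $0\le w\le1$, and suppose that $\cH w(x)>0$. Let $\tilde\bE$ be the expectation with density $w(X_{\tau_C})/\cH w(x)$ relative to $\bP_x$. Jensen's inequality gives
\[
\tilde\bE\tau_C\le2\kappa\log\tilde\bE e^{\tau_C/(2\kappa)}\le2\kappa\log\frac2{\cH w(x)} .
\]
A second application gives
\begin{equation}\label{jensen}
\cH_fw(x)\ge\cH w(x)\,e^{-\|g\|_\infty\tilde\bE\tau_C}\ge\cH w(x)\Big(\frac{\cH w(x)}2\Big)^{2z}.
\end{equation}

Take $w=\phi$. Since $\cH\phi\ge\min_C\phi$, we get
\[
0\le\eps\log(\cH\phi/\phi)\le2z\big(\eps+\max_CW\big).
\]
Let $a_j$ be the geometric mean of the largest and the smallest value of $\phi$ on $C_j$, and let $\psi=\sum_ja_j\chi_j$. Then $|\eps\log(\cH\phi/\psi)|\le\frac12\max_i\omega_i$. This proves the upper bound for $\delta_W$. The lower bound holds because elements of $D$ are constant on the cores.

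Next let $i\ne j$ and $\hat M_{ij}>0$. Put $t=1/\log(2/\hat M_{ij})$, and let $\tilde\xi_j$ be the discounted committor for the constant function $t/(2\kappa)$ in place of $g$. By (\ref{jensen}), $\tilde\xi_j\ge2^{-t}\chi_j^{1+t}$. The rate in (\ref{discounted}) is nonnegative by Lemma~\ref{lem:sign}(ii). Therefore
\[
c_{ji}\ge\frac t{2\kappa}\int\tilde\xi_j\chi_i\,d\mu\ge\frac{t\,2^{-t}}{2\kappa}\int(\chi_i\chi_j)^{1+t}\,d\mu\ge\frac{t\hat M_{ij}}{2\kappa}\Big(\frac{\hat M_{ij}}2\Big)^t=\frac{t\hat M_{ij}}{2e\kappa}.
\]
Since $\int g\chi_i\chi_j\,d\mu\le z\hat M_{ij}/\kappa$, the bound for $\gamma$ follows. \hfill$\Box$

\section{Low temperature estimates}\label{app:cold}

We prove Theorem~\ref{thm:cold}. Let $x\in C_i$ with $i\ge1$, and let $\eps$ be so small that the ball $B(x,2\eps)$ lies in $\cS\setminus A$ for all such $x$. The positive function $v(y)=\phi(x+\eps y)/\phi(x)$ solves
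\[
\Delta v-\nabla V(x+\eps y)\cdot\nabla v=f(x+\eps y)\,v\qquad\text{in }B(0,2),
\]
and $\nabla\log v(y)=-\nabla W(x+\eps y)$. Below, $\Lambda$ denotes constants that depend only on $d$, $\|\nabla V\|_\infty$ and an upper bound for $f$. Harnack's inequality gives $v\le\Lambda$ on $B(0,1)$. Let $\bar v$ be the mean of $v$ on this ball. The local maximum and interior gradient estimates, applied to $v-\bar v$, give
\begin{equation}\label{gradient}
|\nabla W(x)|=|\nabla v(0)|\le\Lambda\big(\|v-\bar v\|_{L^2(B(0,1))}+\|f\|_\infty\big);
\end{equation}
see \cite[Thms.~8.17, 8.20 and 8.32]{GT01}. In particular $|\nabla W(x)|\le\Lambda$. By convexity $\omega_i\le\Lambda\diam C_i$, and (i) follows from (\ref{disc2}).

For (ii), Poincar\'e's inequality turns (\ref{gradient}) into
\begin{equation}\label{gradient2}
|\nabla W(x)|\le\Lambda\big(\eps^{-d/2}\|\nabla W\|_{L^2(B(x,\eps),dx)}+\|f\|_\infty\big).
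\end{equation}
We bound the right side by the logarithmic Caccioppoli inequality. For $\zeta\in C_c^\infty(U_i)$, testing (\ref{weak}) with $\zeta^2/\phi$ gives
\[
\int\zeta^2|\nabla W|^2\,d\mu=\int f\zeta^2\,d\mu-2\eps\int\zeta\,\nabla\zeta\cdot\nabla W\,d\mu,
\]
and hence
\[
\int\zeta^2|\nabla W|^2e^{-V/\eps}\,dx\le\int\big(2f\zeta^2+4\eps^2|\nabla\zeta|^2\big)e^{-V/\eps}\,dx .
\]
Given $t>0$, choose $0\le\zeta\le1$ equal to $1$ near $C_i$, with $V\ge\min_{\partial U_i}V-t$ on the support of $\nabla\zeta$. On $B(x,\eps)$ we have $V\le\max_{C_i}V+\eps\|\nabla V\|_\infty$. It follows that
\[
\|\nabla W\|^2_{L^2(B(x,\eps),dx)}=O\big(e^{-(2\eta-t)/\eps}\big),
\]
uniformly in $x\in C_i$. Since $\eta\le a/2$ and $t$ is arbitrary, (\ref{gradient2}) gives $\limsup\eps\log\omega_i\le-\eta$. With (\ref{disc2}), this proves the claim for the discounted basis.

For the committor basis we use the Freidlin--Wentzell lower bound \cite[Chs.~3--4]{FW12}: the process follows a given smooth path in $\cS$, within a given distance during $[0,1]$, with probability at least $e^{-c/\eps}$ for small $\eps$. The bound is locally uniform in the starting point. As $\phi(x)\ge e^{-\|f\|_\infty/\eps}\bP_x(\tau_A\le1)$, we get $\max_CW=O(1)$.

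Let $O_i$ be the component of $\cS\setminus\bigcup_{j\ne i}C_j$ that contains $C_i$. The committor $\chi_i$ vanishes outside $O_i$. By the same lower bound, it is at least $e^{-c/\eps}$ on any fixed compact subset of $O_i$. So $\hat M_{ij}=0$ if $O_i\cap O_j=\emptyset$, and $\log(2/\hat M_{ij})=O(1/\eps)$ otherwise. The assumption on $\kappa$ gives $\limsup\eps\log z\le-a/2\le-\eta$. Lemma~\ref{lem:best} now shows that $\gamma\to0$ and $\limsup\eps\log\delta_W\le-\eta$. Theorem~\ref{thm:main} completes the proof. \hfill$\Box$

\end{document}
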